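# Online Matching and Set Packing against Constrained Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

In the constrained adversary model of Jiang, Lu, Tang and Zhang, an online algorithm knows, up to a factor $\Delta$, the weight at which each item is sold in the optimum. The optimal competitive ratio for one item is $1/(1+\ln\Delta)$. They observed that bipartite matching with one-sided arrivals is no harder as $\Delta\to\infty$. We determine the bundle sizes for which this phenomenon holds.

When buyers bid on bundles of at most two items, we give an asymptotically optimal $(1-o(1))/\ln\Delta$-competitive algorithm. This covers matching in general multigraphs under adversarial edge arrivals, where a factor $2$ is unavoidable even without weights. For bundles of size three, we prove a constant-factor gap from the single item ratio. For bundles of size $k$, we show that the optimal ratio is $1/(k(1+\ln\Delta))$ up to a factor $O(\log k)$, for every $\Delta$. The hardness results are unconditional.

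## 1. Introduction

An online allocation algorithm can make two kinds of mistakes. It can sell an item too cheaply, because it does not know the scale of future bids. It can also sell the wrong combination of items, because it does not know their structure. The standard remedy guesses a scale and then runs an unweighted algorithm, so the two losses multiply.

The constrained adversary model (Jiang et al., 2021) measures the first loss exactly. Each item comes with a prediction interval whose endpoints differ by a factor $\Delta$, and the best ratio for one item is $1/(1+\ln\Delta)$. For bipartite matching with one-sided arrivals, Jiang et al. obtain a ratio that starts at $1-1/\mathrm e$ and approaches the single item ratio as $\Delta$ grows. Thus the structural loss disappears (see their Remark 5.1).

Their proof rests on Ranking, which is lossless because of special features of one-sided arrivals. In this paper, we ask whether the phenomenon itself is general. We show that it holds for matching in full generality and fails for three-item bundles.

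### 1.1. Our Models and Contributions

Buyers arrive in adversarial order. Each submits bids on bundles of at most $k$ items and can win at most one of them. We write $\Gamma_k(\Delta)$ for the optimal competitive ratio with prediction accuracy $\Delta$. The matching problem of Jiang et al. has $k=1$.

**Bundles of Size Two.** The case $k=2$ contains matching in general graphs with vertex or edge arrivals, where a pair may be requested many times. It also contains booking in networks with arbitrary capacities where each request uses at most two resources. For edge arrivals with weights in $[1,\Delta]$, greedy with a random threshold achieves $1/(2(1+\ln\Delta))$. Each of the two factors is necessary on its own (Gamlath et al., 2019; Jiang et al., 2021). In Sections 3–5 we prove that nevertheless
$$\Gamma_2(\Delta)=\frac{1-o(1)}{\ln\Delta}\qquad(\Delta\to\infty).$$

Online rounding of fractional matchings loses a constant factor in general (Naor et al., 2025). We avoid this loss by using the bids at lower scales to predict which pairs will be requested repeatedly at the next scale. We set those pairs aside in advance according to a random matching.

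Different parts of the graph reach a scale at different times, so this matching must be sampled from local information. Section 4 shows that any point of the matching polytope, with constant slack and nonzero entries bounded below, can be sampled with exact marginals by a rule of constant radius.

**Larger Bundles.** In Section 6 we prove that, for every $\Delta\ge1$,
$$\Gamma_3(\Delta)\le\frac{0.9999}{1+\ln\Delta},\qquad
\frac{\Omega(1/k)}{1+\ln\Delta}\le\Gamma_k(\Delta)\le\frac{O(\log k/k)}{1+\ln\Delta}.$$
So for large bundles the two losses do multiply, up to a logarithmic factor.

The natural hard instance has many rounds, each containing a large packing, with bundles from different rounds always intersecting. By the set-pairs inequality (Bollobás, 1965), it has at most $\binom{2k}{k}$ rounds, so it says nothing when $k$ is fixed and $\Delta$ is large. We obtain arbitrarily many rounds by encoding the optimal packing with a long code.

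**Comparison with Blikstad et al. (2024).** Blikstad et al. round online fractional matchings almost losslessly when the graph is simple and every edge has a small value. Together with standard online packing, this handles edge arrivals when no pair is requested twice. Repeated requests are what makes one item hard, however, and they give pairs large values, for which odd-set constraints matter. We use their theorem as a black box for the rarely requested pairs.

### 1.2. Related Work

**Bounded Weights.** The single item problem goes back to one-way trading (El-Yaniv et al., 2001) and online booking (Ball & Queyranne, 2009). Ma and Simchi-Levi (2020) give tight weight-dependent ratios for one-sided bipartite matching. Guessing a scale is the classify-and-randomly-select method (Awerbuch et al., 1994). Exponential prices avoid the product of the two losses for fractional packing and large capacities (Awerbuch et al., 1993; Buchbinder & Naor, 2009). Section 3 adapts them to odd sets.

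**Online Set Packing.** Tröbst and Udwani (2024) prove a hardness bound of $(2+o(1))/k$ without weights, which is stronger than ours for small $\Delta$. Marinkovic et al. (2023) and Fotakis et al. (2025) give bounds for stochastic arrivals. None of these bounds decreases with $\Delta$.

**Techniques.** Predicting a window from its predecessor at a random scale is due to Drucker (2013); see also Qiao and Valiant (2019). Our sampler merges matchings along alternating paths, as in Rabinovich et al. (1992) and Chekuri et al. (2011). Its analysis uses the exchange argument behind Gallai's lemma. Hard-core distributions also give prescribed marginals with weak long-range dependence (Kahn & Kayll, 1997), but their parameters depend on the whole graph.

Our hard instances use the long code (Bellare et al., 1998), the test of Khot et al. (2007), random sparsification as in Austrin et al. (2011), and the ring gadget for three-dimensional matching (Garey & Johnson, 1979).

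## 2. Preliminaries

Let $V$ be a finite set of items. An arriving buyer reveals finitely many *bids* $(e,w)$, where $e\subseteq V$, $1\le|e|\le k$ and $w>0$. The algorithm irrevocably accepts at most one of them, and accepted bundles must be disjoint. The instance is fixed before the algorithm draws its random bits.

The algorithm is given an interval $[p_v,\Delta p_v]$ for each item $v$. A bid $(e,w)$ is *consistent* if $w$ lies in the interval of every $v\in e$. The promise is that some optimal allocation uses only consistent bids. We do not require it to sell every item (see Remark 6.1). We let $\Gamma_k(\Delta)$ be the supremum of all $\Gamma$ for which some algorithm always has $\mathbb E[\mathrm{ALG}]\ge\Gamma\cdot\mathrm{OPT}$.

For a vector $x$ indexed by pairs of items, let $x(v)=\sum_{e\ni v}x_e$ and $x[S]=\sum_{e\subseteq S}x_e$. Let $\mathcal P$ be the convex hull of the matchings on $V$. We use two known results.

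**Theorem 2.1** (Edmonds, 1965). *A vector $x\ge0$ lies in $\mathcal P$ if and only if $x(v)\le1$ for all $v$ and $x[S]\le\lfloor|S|/2\rfloor$ for all $S\subseteq V$.*

**Theorem 2.2** (Blikstad et al., 2024, Theorem 1.6). *For every $\epsilon>0$ there are $\xi>0$ and an online algorithm with the following guarantee. Suppose the edges of a simple graph arrive with values $z_e\in[0,\xi]$, the sequence is fixed in advance, and $z(v)\le1$ for all $v$. Then the algorithm outputs a matching that contains each $e$ with probability at least $(1-\epsilon)z_e$.*

It suffices to solve the problem on one fixed range of weights.

**Lemma 2.1.** *Suppose there is a $\gamma$-competitive algorithm for instances with all weights in $[1,\mathrm e^W)$. Then for every $\Delta$,*
$$\Gamma_k(\Delta)\ge\frac{(1-\mathrm e^{-W})\,\gamma W}{\ln\Delta+2W}.$$

*Proof.* Discard inconsistent bids, and put a bid of weight $w$ in class $\lfloor(\ln w)/W\rfloor$. Let $N=\lfloor(\ln\Delta)/W\rfloor+2$. The classes of two bids that share an item differ by less than $N$.

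Choose a uniform residue modulo $N$, and run a rescaled copy of the algorithm on each class with that residue. The copies use disjoint items, and their expected total weight is at least $\gamma\,\mathrm{OPT}/N$. If several copies select bids of one buyer, accept only the heaviest. Since $N\ge2$, the $i$-th next one is lighter by a factor of at least $\mathrm e^{iW}$. So we keep a $1-\mathrm e^{-W}$ fraction of the weight. $\square$

Greedy is $1/(\mathrm e(k+1))$-competitive when $W=1$. Hence $\Gamma_k(\Delta)=\Omega(1/(k(1+\ln\Delta)))$.

In Sections 3–5 we take $k=2$. We attach a private dummy to each item, so that every bundle can be regarded as a pair. Throughout these sections $1/\epsilon$ is a large integer, and $O(\epsilon)$ hides only absolute constants.

## 3. Bundles of Size Two: Fractional Algorithm

We first consider weights in $[1,\mathrm e^\Lambda)$, where $\Lambda$ is sufficiently large in terms of $\epsilon$. We describe a fractional solution by placing *tokens* on bids. A token inherits the buyer, pair and weight of its bid. Let $X_e$ be the number of tokens on the pair $e$.

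The *load* of a singleton is $\ell_{\{v\}}=X(v)$, and the load of a larger set is $\ell_S=X[S]/\lfloor|S|/2\rfloor$. Let $\mathcal C$ be the family of nonempty sets of at most $1/\epsilon$ items that induce a connected subgraph of the current support of $X$. With $\beta=\Lambda^{-3}$, define
$$\Psi=\sum_{S\in\mathcal C}\beta^{|S|}\left(\mathrm e^{\epsilon\ell_S}-1\right).$$

> **Algorithm 1** Placing tokens in one weight range
>
> 1. Upon the arrival of a buyer, scan its bids $(e,w)$ by decreasing weight.
> 2. **While** the buyer has fewer than $\epsilon^{-2}$ tokens **and** a new token on $e$ would increase $\Psi$ by at most $w$, place a token on $(e,w)$.

**Theorem 3.1.** *There is an integer $B\le(1+O(\epsilon))\Lambda/\epsilon$, depending only on $\epsilon$ and $\Lambda$, such that Algorithm 1 always has $X/B\in(1-2\epsilon)\mathcal P$. Its tokens have total weight at least $(1-O(\epsilon))\,\mathrm{OPT}/\epsilon$.*

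*Proof.* Consider $S\in\mathcal C$ with positive load, and the last token that changed this load. After that token, $S$ was in $\mathcal C$. The load rose by at least $\epsilon$, so $\Psi$ rose by at least $\beta^{1/\epsilon}\mathrm e^{\epsilon\ell_S}(1-\mathrm e^{-\epsilon^2})$. This is at most $\mathrm e^\Lambda$. For large $\Lambda$ we get
$$\ell_S\le\ell:=(1+\epsilon)\Lambda/\epsilon .$$
Summing over components gives $X[S]\le\ell\lfloor|S|/2\rfloor$ whenever $|S|\le1/\epsilon$. For larger sets, the degree bound gives $X[S]\le\ell|S|/2\le(1+\epsilon)\ell\lfloor|S|/2\rfloor$. By Theorem 2.1 we may take $B=\lceil(1+\epsilon)\ell/(1-2\epsilon)\rceil$.

At most $\ell^{2(j-1)}$ connected sets of size $j$ contain a given item, since each is traced by a walk of length $2(j-1)$. As $\beta\ell^2\le1/2$,
$$\sum_{S\in\mathcal C:\,v\in S}\beta^{|S|}\le2\beta\qquad\text{for all }v.\tag{1}$$

Let $y_S=\beta^{|S|}\mathrm e^{\epsilon\ell_S}$ and $Y_v=\sum_{S\in\mathcal C:v\in S}y_S$. Let $a_{S,e}\in[0,1]$ be the increase of $\ell_S$ caused by a token on $e=uv$. We claim that such a token increases $\Psi$ by at most
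$$(\mathrm e^\epsilon-1)\sum_{S\in\mathcal C}a_{S,e}\,y_S+4\beta(Y_u+Y_v).\tag{2}$$
The first term covers the sets already in $\mathcal C$, by convexity. A set that enters $\mathcal C$ had exactly two components $S_1\ni u$ and $S_2\ni v$. Its new load is at most $\max(\ell_{S_1},\ell_{S_2})+1$, so it contributes at most $2(y_{S_1}\beta^{|S_2|}+y_{S_2}\beta^{|S_1|})$. Summing with (1) gives the second term.

Let $O$ be the set of optimal bids for which a token was refused because of $\Psi$. Expression (2) never decreases, so its final value exceeds the weight of each such bid. Since $O$ is a matching, $\sum_{e\in O}a_{S,e}\le1$ for all $S$. By (1), the sets meeting a pair of $O$ have total $y$-value at most $\Psi+4\beta|O|$. Also $|O|\le w(O)$. Therefore
$$w(O)\le\left(\mathrm e^\epsilon-1+4\beta/\epsilon\right)\left(\Psi+4\beta\,w(O)\right),$$
and $w(O)\le(1+O(\epsilon))\epsilon\Psi$. By the placement rule, $\Psi$ is at most the total token weight.

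The buyer of any other optimal bid has $\epsilon^{-2}$ tokens, each at least as heavy as that bid. These bids together weigh at most $\epsilon^2$ times the total token weight. $\square$

## 4. Sampling Matchings Locally

Let $h\in\mathcal P$, and regard its support as a graph. The *$R$-ball* of an item $v$ consists of the edges with an endpoint within distance $R$ of $v$, together with their values. Give each pair an independent uniform *seed* in $[0,1]$. A rule for sampling a matching is *$R$-local* if the output edge at each item $v$, or its absence, is a function of the $R$-ball of $v$ and the seeds of its edges.

**Theorem 4.1.** *For all $\epsilon,\eta\in(0,1/2)$ there is an $R$-local rule, with $R=R(\epsilon,\eta)$, that has the following property. If $h\in(1-2\epsilon)\mathcal P$ and all nonzero entries of $h$ are at least $\eta$, then the output $T$ is a matching with $\Pr[e\in T]=h_e$ for all $e$.*

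**The Sampler.** Let $x=h/(1-\epsilon)$. Then $x\in(1-\epsilon)\mathcal P$, every edge has $x_e\ge h_e+\epsilon\eta$, and all degrees are at most $D=1/\eta$.

We construct random matchings $M_0=\emptyset,M_1,\dots$ whose marginals $p_t(e)=\Pr[e\in M_t]$ are at most $x_e$. For distinct items $a,b$, let $q_t(ab)$ be the probability that $M_t$ covers neither. We obtain $M_{t+1}$ from $M_t$ in three steps, using a parameter $\gamma$ fixed below.

1. **Insert.** Mark each edge independently with probability $1/2$. Insert $e$ if it is marked, no adjacent edge is marked, and both its endpoints are uncovered. This happens with probability $\alpha_e\ge4^{-D}q_t(e)$.
2. **Thin.** Delete each edge $e$ independently, with the probability that makes its marginal $\min\{x_e,\,p_t(e)+\alpha_e/2\}$. This deletion probability is at least $\alpha_e/2$.
3. **Merge.** Take two independent copies $M',M''$ of the entire construction so far, and keep $M'\cap M''$. In $M'\triangle M''$, delete each edge independently with probability $\gamma$. Then delete all components with more than $2\lceil\gamma^{-2}\rceil$ edges. In each remaining component, keep the edges of $M'$ or those of $M''$ according to a fair coin.

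The components of $M'\triangle M''$ are paths and cycles. So each of its edges is removed by the two deletions with probability at most $\gamma+2(1-\gamma)^{\gamma^{-2}}\le3\gamma$. Hence
$$\min\{x_e,\,p_t(e)+\alpha_e/2\}-3\gamma\le p_{t+1}(e)\le x_e.\tag{3}$$
The main point is that insertions never become rare.

**Lemma 4.1.** *Let $m=\lceil2/\epsilon\rceil$. There is $c_2>0$, depending on $\epsilon$ and $\eta$ but not on $\gamma$, such that $q_t(ab)\ge c_2$ for all distinct $a,b$ and all $t\ge2m$.*

*Proof.* For a set $U$ of items, let $q_t(U)$ be the maximum of $q_t$ over pairs in $U$. There is $c=c(\epsilon,\eta)\in(0,1)$ for which the following three statements hold.

(A) *$q_{t+1}(ab)\ge c\,q_t(ab)$.*

With constant probability no edge at $a$ or $b$ is marked. If both are uncovered in $M'$, they stay uncovered when their components choose $M'$. This has probability at least $1/4$.

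(B) *For distinct $a,b,z$, we have $q_{t+1}(ab)+q_{t+1}(az)\ge c\,q_t(bz)$.*

With probability at least $4^{-D}q_t(bz)\,\epsilon$, the matching $M'$ misses $b$ and $z$, while $M''$ misses $a$. All three items then have degree at most one in $M'\triangle M''$. So one of $b,z$ lies outside the component of $a$. With probability at least $1/4$, the coins leave that item and $a$ uncovered.

(C) *Let $2\le|U|\le m$ and $0<\tau\le1$. If every edge $e$ with exactly one endpoint in $U$ has $q_t(e)\ge\tau$, then $q_{t+1}(U)\ge c\tau^2$.*

The expected number of edges of $M_t$ inside $U$ is at most $(1-\epsilon)\lfloor|U|/2\rfloor$. So with probability at least $\epsilon$, two items of $U$ are not matched inside $U$. With constant probability no edge at $U$ is marked. Each of the at most two edges covering these items is then deleted in Step 2 with probability at least $4^{-D}\tau/2$. The items stay uncovered in Step 3 with probability at least $1/4$. Averaging over the pairs in $U$ gives (C).

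By downward induction on $j$, we now find $c_j>0$ such that $q_t(U)\ge c_j$ whenever $|U|=j$ and $t\ge2(m-j)$. Among $m$ items, at least two are uncovered in expectation. Hence at least one pair is uncovered in expectation, and we may take $c_m=m^{-2}$.

Let $2\le j<m$ and $\tau=c\,c_{j+1}/2$. If every edge leaving $U$ has $q_{t-1}\ge\tau$, then (C) gives $q_t(U)\ge c\tau^2$. Otherwise, some $a\in U$ and $z\notin U$ have $q_{t-1}(az)<\tau$. By induction, some pair in $U\cup\{z\}$ has $q_{t-2}\ge c_{j+1}$. By (A), it is not $az$. If it lies in $U$, then (A) gives $q_{t-1}(U)\ge2\tau$. If it is $bz$ with $b\ne a$, then (B) gives $q_{t-1}(ab)\ge\tau$. In both cases $q_t(U)\ge c\tau$ by (A). So $c_j=c\tau^2$ works. $\square$

*Proof of Theorem 4.1.* Let $\kappa=4^{-D}c_2/2$, and choose $3\gamma\le\min\{\kappa/2,\epsilon\eta\}$. By (3) and Lemma 4.1, for $t\ge2m$,
$$p_{t+1}(e)\ge\min\{h_e,\ p_t(e)+\kappa/2\}.$$
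After $2m+\lceil2/\kappa\rceil$ rounds, every marginal is at least $h_e$. A last independent thinning makes it exactly $h_e$.

If $M_t$ is given by a local rule, then $p_t(e)$ and $\alpha_e$ can be computed from a slightly larger ball. A seed supplies arbitrarily many independent random variables. Each component takes its coin from its first edge in a fixed order of the pairs. So each round increases the radius by $O(\gamma^{-2})$, and the final radius depends only on $\epsilon$ and $\eta$. $\square$

## 5. Bundles of Size Two: Integral Algorithm

**Theorem 5.1.** *As $\Delta\to\infty$, we have $\dfrac{1-o(1)}{\ln\Delta}\le\Gamma_2(\Delta)\le\dfrac1{1+\ln\Delta}$.*

The upper bound holds already for one item (Jiang et al., 2021, Theorem 3.3). By Lemma 2.1, it suffices to give a $(1-O(\epsilon))/W$-competitive algorithm for weights in $[1,\mathrm e^W)$, for some $W\ge1/\epsilon$ depending only on $\epsilon$.

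**Parameters.** Take $\Lambda\ge1/\epsilon$ and $B$ from Theorem 3.1, and $\xi$ from Theorem 2.2. Let $b=\epsilon^{-2}$ and $\theta_1=\epsilon$. For $a=1,\dots,b$, let $R_a=R(\epsilon,\theta_a/2)$ be the radius in Theorem 4.1, and let $Q_a=(2/\theta_a+1)^{2R_a+1}$. Then choose $\theta_{a+1}$, the reciprocal of an integer, so that
$$Q_a\theta_{a+1}\le\epsilon^5,\qquad\theta_{a+1}\le\epsilon^2\xi.\tag{4}$$
In particular $\theta_{a+1}\le\theta_a/2$. Put
$$R=\max_aR_a,\qquad\delta=\epsilon^2\theta_b/4,\qquad n=\lceil2b\epsilon^{-2}\delta^{-3}\rceil.$$
For a common multiple $K$ of $1/\theta_1,\dots,1/\theta_{b+1}$, let $J=Kb^n$ and $s=\lceil\ln(3\epsilon^{-2}(JB+1)^R)\rceil$. Since $s$ grows logarithmically in $K$, we can fix $K$ with
$$s+1\le\epsilon^3\theta_{b+1}^2K.\tag{5}$$
Finally, let $W=J\Lambda$.

### 5.1. Placing the Tokens

A bid of weight $w$ lies in *band* $\lfloor(\ln w)/\Lambda\rfloor$. Each of the $J$ bands has its own rescaled copy of Algorithm 1. Let $H$ be the graph of all pairs that currently carry a token. Its degrees are at most $JB$. The distance between two pairs is the least distance in $H$ between their items.

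> **Algorithm 2** Placing tokens in all bands
>
> 1. Upon the arrival of a buyer, scan its bids $(e,w)$ by decreasing weight. Let $j$ be the band of the current bid.
> 2. Discard the bid if some token in a band above $j+s$ belongs to the same buyer or lies within distance $R$ of $e$.
> 3. Otherwise, pass the bid to the copy of Algorithm 1 for band $j$.

This process is deterministic, and the rounding below never affects it.

**Lemma 5.1.** *Each buyer receives at most $(s+1)\epsilon^{-2}$ tokens. The total token weight is at least $(1-O(\epsilon))\,\mathrm{OPT}/\epsilon$.*

*Proof.* A buyer receives tokens in at most $s+1$ bands. One token can cause at most $2(JB+1)^R+1$ optimal bids to be discarded, each lighter than it by a factor of at least $\mathrm e^{s}$. By the choice of $s$, the discarded optimal bids weigh at most $\epsilon^2$ times the total token weight. For the other optimal bids, apply Theorem 3.1 in each band. $\square$

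### 5.2. Predicting from Lower Bands

Arrange the bands in a complete $b$-ary tree of intervals of height $n$, whose leaves have $K$ bands each. For an interval $I$ in the tree, let $x^I_e$ be the number of tokens on $e$ in the bands of $I$, divided by $|I|B$. This refers to the end of the instance. Then $x^I\in(1-2\epsilon)\mathcal P$, and $x^I$ is the average of the vectors of its children.

Choose $d\in[n]$ and $a\in[b]$ uniformly and independently. The intervals at depth $d$ are the *windows*. Fix a window $F$, and write $N=|F|B$ and $\theta=\theta_{a+1}$. A token of $F$ is *early* if $F$ is a first child, or if the token lies in one of the first $s$ bands of $F$.

If $F$ is not a first child, let $P$ be the window just below it. Call $e$ *frequent* if $x^P_e\ge\theta_a/2$, and *rare* otherwise. Let $h_e=x^P_e$ for frequent pairs and $h_e=0$ for rare pairs.

By the *ball* of an item we mean its $R_a$-ball with respect to $h$. Two items are *near* if they are equal or their balls share an edge. Each item lies in at most $2/\theta_a$ frequent pairs, so it is near at most $Q_a$ items.

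**Lemma 5.2.** *When a non-early token of $F$ is placed on $uv$, the balls of $u$ and $v$ computed from the tokens so far are already final.*

*Proof.* The first later change would require a token of $P$ within distance $R$ of $uv$. Its band is more than $s$ below that of the given token, so Algorithm 2 discards its bid. $\square$

Hence the following classification of the tokens of $F$ can be carried out online.

- A non-early token on a frequent pair $e$ is *planned* if $e$ has fewer than $h_eN$ planned tokens so far and neither endpoint has switched, in the sense below.
- A non-early token on a rare pair $e$ is *loose* if $e$ has fewer than $\theta N$ loose tokens so far and its endpoints are not near.
- Every other token is a *reserve* token.

An item $v$ *switches* just after its number of loose tokens in $F$ reaches $(1-h(v)-\epsilon)N$, which is a positive integer. Switching will let us reuse an item that was set aside for a pair whose bids did not come.

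**Lemma 5.3.** *For each item $v$, the expected number of reserve tokens at $v$, over all windows, is at most $6\epsilon^2JB$.*

*Proof.* Call an internal interval $I$ *unstable for $u$* if $|x^F_e-x^I_e|>\delta$ for some child $F$ and some pair $e\ni u$. Let $\phi(I)=|I|\sum_{e\ni u}(x^I_e)^2$, which lies in $[0,|I|]$. Summing over the children of $I$,
$$\sum_F\phi(F)-\phi(I)=\sum_F|F|\sum_{e\ni u}(x^F_e-x^I_e)^2 .$$
This is nonnegative, and it is at least $|I|\delta^2/b$ if $I$ is unstable for $u$. By telescoping, the intervals unstable for $u$ within any tree interval $I_0$ have total length at most $|I_0|b/\delta^2$.

Call $I$ *bad* if it is unstable for $v$, or unstable for some $u$ with $x^I_{uv}\ge\delta$. For fixed $u$, the maximal intervals with $x^I_{uv}\ge\delta$ are disjoint. Their total length is at most $Jx^{\rm root}_{uv}/\delta$, and the sum of this over $u$ is at most $J/\delta$. So the bad intervals have total length at most
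$$(1+1/\delta)\,Jb/\delta^2\le\epsilon^2nJ.$$
Each is a parent of windows with probability $1/n$, and a band has at most $B$ tokens at $v$. Thus windows with a bad parent contribute at most $\epsilon^2JB$ tokens in expectation. Early tokens contribute at most $(1/b+s/K)JB\le2\epsilon^2JB$.

Now let $F$ be a window that is not a first child and whose parent $I$ is not bad. If $uv$ is frequent, then $x^I_{uv}\ge\theta_a/2-\delta\ge\delta$, so $I$ is stable for $u$. For each such $u$, and for $u=v$,
$$\sum_{e\ni u\text{ frequent}}|x^F_e-h_e|\le2\delta\cdot\frac2{\theta_a}\le\epsilon^2.\tag{6}$$
If $u$ switched, its frequent pairs would have total $x^F$-value at most
$$(1-2\epsilon)-(1-h(u)-\epsilon)=h(u)-\epsilon,$$
contrary to (6). So none of these items switches. By (6), frequent pairs at $v$ then produce at most $\epsilon^2N$ non-early reserve tokens.

A rare pair $e\ni v$ has $x^F_e\le\theta_a/2+2\delta\le\theta_a$. The ranges $(\theta_{a+1},\theta_a]$ are disjoint. So, on average over $a$, the pairs at $v$ with $x^F_e$ in this range carry at most $N/b=\epsilon^2N$ tokens. A rare pair with $x^F_e\le\theta_{a+1}$ produces non-early reserve tokens only if its endpoints are near. Such pairs carry at most $Q_a\theta_{a+1}N\le\epsilon^2N$ tokens at $v$. Summing over the $JB/N$ windows completes the proof. $\square$

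### 5.3. Rounding One Window

**Lemma 5.4.** *Fix $d$, $a$ and a window $F$. There is an online rule that outputs a feasible allocation and accepts each planned or loose token of $F$ with probability at least $(1-O(\epsilon))/N$.*

*Proof.* We may assume that $F$ is not a first child. Sample a matching $T$ with marginals $h$ using Theorem 4.1. By Lemma 5.2, we know $T$ at both endpoints of a planned or loose token when that token is placed. We first *select* tokens on disjoint pairs, and deal with buyers at the end.

**Planned tokens.** Each frequent pair $e$ independently draws a uniform index $i_e\in[h_eN]$. Select its $i_e$-th planned token if $e\in T$. Each planned token is selected with probability exactly $1/N$.

**Loose tokens.** Split each item $v$ into copies $v_1$ and $v_2$. Loose tokens use $v_1$ until $v$ switches, and $v_2$ afterwards. Call $v_1$ *open* if $T$ misses $v$. If $v$ switches, call $v_2$ open if $T$ covers $v$ but no planned token at $v$ is selected. This is known at the time of the switch.

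At most one copy of $v$ is open, and neither is open if a planned token at $v$ is selected. If $v$ has $c_v$ planned tokens, the probabilities of being open are
$$q(v_1)=1-h(v),\qquad q(v_2)=h(v)-c_v/N.$$
Every copy $\alpha$ in use carries at most $(q(\alpha)-\epsilon)N$ loose tokens, and in particular $q(\alpha)\ge\epsilon$. For $v_1$ this is the definition of switching. For $v_2$ the number of loose tokens is at most
$$(1-2\epsilon)N-c_v-(1-h(v)-\epsilon)N=(q(v_2)-\epsilon)N.$$

Each rare pair $e$ independently draws a uniform index $i_e\in[\theta N]$. Its $i_e$-th loose token is a *candidate* if both of its copies $\alpha,\alpha'$ are open. Give it the value
$$z=\frac{\theta}{q(\alpha)q(\alpha')}\le\frac\theta{\epsilon^2}\le\xi.$$
Pass each candidate to the algorithm of Theorem 2.2, unless doing so would make the total value at a copy exceed $1$. Select the tokens that it matches. Its input is a simple graph on the copies and is independent of its random bits. The selected tokens, planned and loose, lie on disjoint pairs.

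Fix a loose token $f$ on $uv$, with copies $\alpha,\alpha'$. Since $u$ and $v$ are not near, these copies are open independently. So $f$ is a candidate with probability $q(\alpha)q(\alpha')/(\theta N)$. Condition on this event, and let $Y_t\le\theta/\epsilon^2$ be the candidate value that the pair $ut$ contributes to $\alpha$.

By (4), the items $t$ near $v$ contribute at most $Q_a\theta/\epsilon^2\le\epsilon^3$ in total. This includes $f$ itself. Every other contributing $t$ is near neither $u$ nor $v$. For such $t$, the variable $Y_t$ is determined by $i_{ut}$ and the seeds and indices in the ball of $t$. None of these is affected by the conditioning.

Each token at $\alpha$ on such a pair adds $1/(Nq(\alpha))$ to the mean of $\sum_tY_t$, so this mean is at most $1-\epsilon$. Moreover, $Y_t$ and $Y_{t'}$ are independent unless $t$ and $t'$ are near. So the variance is at most $Q_a\theta/\epsilon^2\le\epsilon^3$. By Chebyshev's inequality, the total candidate value at $\alpha$ exceeds $1$ with probability at most $4\epsilon$. The same holds at $\alpha'$. Thus $f$ is selected with probability at least
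$$\frac{q(\alpha)q(\alpha')}{\theta N}\,(1-8\epsilon)(1-\epsilon)\,z\ge\frac{1-9\epsilon}N.$$

**Buyers.** Accept the first selected token of each buyer. Two tokens on the same pair are never both selected. Two tokens on different pairs both have their indices drawn with probability at most $(\theta N)^{-2}$. By Lemma 5.1 and (5), a token is selected but not accepted with probability at most $(s+1)\epsilon^{-2}(\theta N)^{-2}\le\epsilon/N$. $\square$

### 5.4. Analysis

> **Algorithm 3** Online matching with weights in $[1,\mathrm e^W)$
>
> 1. Draw $d$ and $a$. Create $\epsilon JB$ colors.
> 2. Choose one color or one window. Each color has probability $\frac1{(1+\epsilon)JB}$, and each window has probability $\frac N{(1+\epsilon)JB}$.
> 3. Run Algorithm 2 and classify its tokens. Give each reserve token the first color not yet used by a token that shares an item or a buyer with it, if there is one.
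> 4. If a color was chosen, accept the tokens of that color. If a window was chosen, apply Lemma 5.4 to it.

*Proof of Theorem 5.1.* Fix a token $f$. By Lemmas 5.1 and 5.3 and by (5), the expected number of reserve tokens sharing an item or a buyer with $f$ is at most $13\epsilon^2JB$. By Markov's inequality, $f$ is an uncolored reserve token with probability at most $13\epsilon$.

For every other outcome of $(d,a)$, the token is accepted with probability at least $(1-O(\epsilon))/(JB)$. By Lemma 5.1 and Theorem 3.1,
$$\mathbb E[\mathrm{ALG}]\ge(1-O(\epsilon))\frac{\mathrm{OPT}}{\epsilon JB}\ge(1-O(\epsilon))\frac{\mathrm{OPT}}W.$$
Lemma 2.1 gives $\Gamma_2(\Delta)\ge(1-O(\epsilon))/(\ln\Delta+2W)$. Let $\Delta\to\infty$ and then $\epsilon\to0$. $\square$

## 6. Larger Bundles: Hardness

In this section each buyer has one bid, and every prediction interval is $[1,\Delta]$. The parameters of Sections 3–5 are no longer in force. We first remove the weights.

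**Lemma 6.1.** *Suppose that for every $L\ge2$ there are a number $\nu>0$ and a random sequence of $L$ rounds of unweighted bundles of size at most $k$ such that:*

1. *the largest packing within each round has expected size at least $\nu$;*
2. *every online algorithm accepts at most $\gamma\nu$ bundles in expectation, over all rounds.*

*Then $\Gamma_k(\Delta)\le\gamma/(1+\ln\Delta)$ for every $\Delta\ge1$.*

*Proof.* Give the bundles of round $r$ weight $w_r=\Delta^{(r-1)/(L-1)}$. Stop after an independent round $\tau$ with $\Pr[\tau\ge r]=1/w_r$. Suppose an algorithm accepts $a_r$ bundles in expectation in round $r$ of the full sequence. Then $\mathbb E[\mathrm{ALG}]=\sum_ra_r\le\gamma\nu$. On the other hand,
$$\mathbb E[\mathrm{OPT}]\ge\nu\,\mathbb E[w_\tau]=\nu\left(1+(L-1)\big(1-\Delta^{-1/(L-1)}\big)\right),$$
which tends to $\nu(1+\ln\Delta)$ as $L\to\infty$. $\square$

### 6.1. Construction

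Fix an even $d\ge100$, a noise parameter $\zeta\in(0,1)$, and an integer $n$. Each round consists of $n$ steps. Let $\Omega$ be the set of leaves of a complete $m$-ary tree of depth $Ln$, where $m=\lceil Ln/\zeta\rceil$. Choose a hidden leaf $\omega$ uniformly. Let $\Omega_t$ be the set of leaves below its ancestor at depth $t$, and put $\Omega_{Ln+1}=\emptyset$.

A *position* is a pair $(i,x)\in\mathbb Z_n\times\{\pm1\}^\Omega$, and $i$ is its *layer*. Let $N$ be the number of positions.

**The Test Graph.** A random *test* joins $(i,x)$ to $(j,y)$. Here $i,j,x$ are uniform and independent, and each coordinate of $y$ independently agrees with that of $x$ with probability $\zeta/2$. Let $G$ consist of $dN/2$ independent tests, drawn independently of $\omega$ and shown to the algorithm at the start. An independent set of $G$ is one that contains no edge and no loop.

For a set $A$ of positions, let $\mu(A)=|A|/N$. Let $\pi(A)$ be the probability that a fresh test has both ends in $A$.

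**Twins.** Step $t$ reveals $\Omega_t$. Let $\sigma_t$ negate all coordinates outside $\Omega_t$. The *twin pairs* of step $t$ are the pairs $\{(i,x),(i,\sigma_tx)\}$ with $i=t\bmod n$. The twin pairs of one round partition the positions, and twins agree in coordinate $\omega$.

An *online selection* is a disjoint union $A=\bigcup_tA_t$, where $A_t$ is a union of twin pairs of step $t$ chosen before $\Omega_{t+1}$ is revealed.

In every round, the set $\{(i,x):x_\omega=1\}$ is a union of twin pairs, and it has $\mu=1/2$ and $\pi=\zeta/4$. In contrast, an online selection contains nearly as many tests as a random set of its size.

**Lemma 6.2.** *Every online selection satisfies $\mathbb E\big[(\mu(A)^2-\pi(A))^+\big]\le4/n$.*

*Proof.* Let $g_t(x)=\frac1n\mathbf 1[(t\bmod n,x)\in A_t]$ and $g=\sum_tg_t$. Then $g$ has mean $\mu(A)$, and $\sum_t\|g_t\|_2^2=\mu(A)/n\le1/n$.

Put $\rho=1-\zeta$. Using the Fourier expansion on $\{\pm1\}^\Omega$, define the seminorm $\|f\|_*^2=\sum_{|S|\text{ odd}}\rho^{|S|}\hat f(S)^2$. Then
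$$\pi(A)=\sum_{S\subseteq\Omega}(-\rho)^{|S|}\hat g(S)^2\ge\mu(A)^2-\|g\|_*^2.$$

Since $g_t$ is invariant under $\sigma_t$, we have $\hat g_t(S)=0$ whenever $|S|$ is odd and $S$ misses $\Omega_t$. Let $g'_t$ be the part of $g_t$ on the sets that meet $\Omega_t$ but miss $\Omega_{t+1}$. Let $g''_t$ be the part on the sets that meet $\Omega_{t+1}$. Then $\|g\|_*=\|\sum_tg'_t+\sum_tg''_t\|_*$.

The functions $g'_t$ have disjoint Fourier supports, so $\|\sum_tg'_t\|_*^2\le1/n$.

Given the history through step $t$, the set $\Omega_{t+1}$ meets $S$ with probability at most $|S|/m$. As $|S|\rho^{|S|}\le1/\zeta$, we get $\mathbb E\|g''_t\|_*^2\le\mathbb E\|g_t\|_2^2/(Ln)$. By Cauchy–Schwarz over the $Ln$ steps, $\mathbb E\|\sum_tg''_t\|_*^2\le1/n$. Hence $\mathbb E\|g\|_*^2\le4/n$. $\square$

**Lemma 6.3.** *Let $\mu_0=8(\ln d)/d$. With probability at least $1-2d^{-\mu_0n}$, every independent set $A$ of $G$ with $\mu(A)\ge\mu_0$ has $\pi(A)<\mu(A)^2/2$.*

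*Proof.* Let $j=\mu N\ge\mu_0N$. There are at most $(\mathrm e/\mu)^j\le d^j$ sets of size $j$. One with $\pi\ge\mu^2/2$ is independent with probability at most $\exp(-dN\mu^2/4)\le d^{-2j}$. Sum over $j\ge\mu_0N\ge\mu_0n$. $\square$

Both bounds are independent of $L$.

### 6.2. Bundles of Size $k$

**Theorem 6.1.** *For all $k\ge2$ and $\Delta\ge1$, we have $\Gamma_k(\Delta)\le\dfrac{O(\log k/k)}{1+\ln\Delta}$.*

*Proof.* We may assume $k\ge402$. Let $d$ be the largest even integer with $4d+2\le k$, and let $\zeta=1/(4d)$. The items are the positions and the edges of $G$. The bundle of a twin pair consists of its two positions and all their incident edges. We offer it at its step if the pair is independent in $G$ and each of its positions has at most $2d$ incident edges.

The positions in the accepted bundles form an online selection $A$, and $A$ is independent in $G$. By Lemmas 6.2 and 6.3 and Markov's inequality,
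$$\Pr[\mu(A)\ge\mu_0]\le\frac8{n\mu_0^2}+2d^{-\mu_0n}\le\mu_0$$
for large $n$. So the algorithm accepts $\mathbb E[\mu(A)]\,N/2\le\mu_0N$ bundles in expectation.

In any round, the positions with $x_\omega=1$ split into $N/4$ twin pairs. They span $dN\zeta/8=N/32$ edges in expectation. By Chebyshev's inequality, the expected number of positions with more than $2d$ incident edges is at most $N/d\le N/32$. Removing one twin pair for each such edge or position leaves a packing of offered bundles.

Lemma 6.1 therefore applies with $\nu=3N/16$ and $\gamma=16\mu_0/3=O(\log k/k)$. $\square$

### 6.3. Bundles of Size Three

**Theorem 6.2.** *For every $\Delta\ge1$, we have $\Gamma_3(\Delta)\le\dfrac{0.9999}{1+\ln\Delta}$.*

*Proof.* Take $d=100$ and $\zeta=10^{-4}$, so that $\mu_0<0.4$. Give each position one *occurrence* for each end of an edge of $G$ at it, and one extra *twin occurrence*. There are $101N$ occurrences in total. Each occurrence $o$ has two items $o^+$ and $o^-$, called its *ports*.

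A position with occurrences $o_1,\dots,o_r$ also has a ring of private items $c_1,\dots,c_{2r}$, indexed cyclically. There are three kinds of bundles:

- the ring triples $\{c_{2j-1},c_{2j},o_j^-\}$ and $\{c_{2j},c_{2j+1},o_j^+\}$, for $j\in[r]$;
- the pairs $\{o^+,\bar o^-\}$ and $\{o^-,\bar o^+\}$, where $o,\bar o$ are the two ends of an edge of $G$;
- the twin bundles $\{o^+,\bar o^+\}$ and $\{o^-,\bar o^-\}$, where $o,\bar o$ are the twin occurrences of a twin pair.

Each round begins by offering all bundles of the first two kinds. Its steps then offer their twin bundles.

For the offline packing in a round, take at each position $(i,x)$ the $r$ ring triples that leave free the ports of sign $x_\omega$. Add one bundle for each twin pair, and one for each edge whose ends have opposite signs. The expected size is
$$\nu=101N+N/2+50N(1-\zeta/2)=151.4975\,N.$$

Now consider an online algorithm. Credit each accepted triple to its position. Split the credit for each accepted pair equally between the positions of its ports. A position with $r$ occurrences and $j\le r$ accepted triples receives at most $j+(2r-j)/2\le3r/2$. Call it *full* if it receives $3r/2$. Otherwise it falls short by at least $1/2$.

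The triples of a full position cover its ring, so they use exactly its ports of one sign. All its ports of the other sign are used by accepted pairs. Let $F^+$ be the set of full positions whose positive ports are used by pairs, and define $F^-$ likewise. Both sets are independent in $G$, because the pairs of an edge use ports of opposite signs.

Let $A^\pm$ be the set of positions in accepted twin bundles of sign $\pm$. Each $A^\pm$ is an online selection containing $F^\pm$, and no position of $A^\pm\setminus F^\pm$ is full.

Suppose that at most $N/20$ positions are not full, and that $G$ has the property in Lemma 6.3. For one of the two signs, $\mu(F^\pm)\ge0.475$. For that sign,
$$\pi(A^\pm)\le\pi(F^\pm)+0.1<\mu(F^\pm)^2/2+0.1,$$
and hence $\mu(A^\pm)^2-\pi(A^\pm)>0.475^2/2-0.1>0.01$. By Lemma 6.2, this happens with probability at most $800/n$.

So for large $n$, with probability at least $0.99$, more than $N/20$ positions are not full. The expected number of accepted bundles is at most
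$$151.5N-0.99N/40<151.476\,N<0.9999\,\nu.$$
Lemma 6.1 completes the proof. $\square$

**Remark 6.1.** Jiang et al. also promise that the optimum sells every item. This does not affect the leading constants in our bounds as $\Delta\to\infty$. Use weights in $[\ln\Delta,\Delta]$ in Lemma 6.1, and end the instance with a bid of weight $1$ on each single item. There are $O_k(\nu)$ items, so the algorithm earns at most $\gamma\nu\ln\Delta+O_k(\nu)$. Its ratio is therefore at most $(\gamma+o(1))/\ln\Delta$.

## 7. Conclusion and Future Directions

We have shown that, as predictions become less accurate, online allocation becomes as easy as selling one item if and only if bundles have size at most two. By Lemma 2.1, the limit $C_k=\lim_{\Delta\to\infty}\Gamma_k(\Delta)\ln\Delta$ exists. Our results say that
$$C_1=C_2=1>C_3,\qquad\Omega(1/k)\le C_k\le O(\log k/k).$$

Three questions remain.

1. The error term in Theorem 5.1 tends to zero extremely slowly. What is the true second-order term of $1/\Gamma_2(\Delta)$?
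2. What is $C_3$, and can the logarithmic gap for $C_k$ be closed? We did not optimize the constant $0.9999$.
3. Does the single item ratio also extend to the intersection of two matroids?

## References

Austrin, P., Khot, S., and Safra, M. Inapproximability of vertex cover and independent set in bounded degree graphs. *Theory of Computing*, 7, 2011.

Awerbuch, B., Azar, Y., and Plotkin, S. Throughput-competitive on-line routing. In *FOCS*, 1993.

Awerbuch, B., Bartal, Y., Fiat, A., and Rosén, A. Competitive non-preemptive call control. In *SODA*, 1994.

Ball, M. O. and Queyranne, M. Toward robust revenue management: Competitive analysis of online booking. *Operations Research*, 57(4), 2009.

Bellare, M., Goldreich, O., and Sudan, M. Free bits, PCPs, and nonapproximability: Towards tight results. *SIAM J. Comput.*, 27(3), 1998.

Blikstad, J., Svensson, O., Vintan, R., and Wajc, D. Online edge coloring is (nearly) as easy as offline. In *STOC*, 2024. arXiv:2402.18339.

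Bollobás, B. On generalized graphs. *Acta Math. Acad. Sci. Hungar.*, 16, 1965.

Buchbinder, N. and Naor, J. Online primal-dual algorithms for covering and packing. *Math. Oper. Res.*, 34(2), 2009.

Chekuri, C., Vondrák, J., and Zenklusen, R. Multi-budgeted matchings and matroid intersection via dependent rounding. In *SODA*, 2011.

Drucker, A. High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory*, 5(3), 2013.

Edmonds, J. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards*, 69B, 1965.

El-Yaniv, R., Fiat, A., Karp, R. M., and Turpin, G. Optimal search and one-way trading online algorithms. *Algorithmica*, 30(1), 2001.

Fotakis, D., Platanos, C., and Tolias, T. Online resource allocation via static bundle pricing. arXiv:2512.16570, 2025.

Gamlath, B., Kapralov, M., Maggiori, A., Svensson, O., and Wajc, D. Online matching with general arrivals. In *FOCS*, 2019.

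Garey, M. R. and Johnson, D. S. *Computers and Intractability*. Freeman, 1979.

Jiang, Z., Lu, P., Tang, Z. G., and Zhang, Y. Online selection problems against constrained adversary. In *ICML*, 2021.

Kahn, J. and Kayll, P. M. On the stochastic independence properties of hard-core distributions. *Combinatorica*, 17(3), 1997.

Khot, S., Kindler, G., Mossel, E., and O'Donnell, R. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 37(1), 2007.

Ma, W. and Simchi-Levi, D. Algorithms for online matching, assortment, and pricing with tight weight-dependent competitive ratios. *Operations Research*, 68(6), 2020.

Marinkovic, J., Soto, J. A., and Verdugo, V. Online combinatorial assignment in independence systems. arXiv:2311.00890, 2023.

Naor, J., Srinivasan, A., and Wajc, D. Online dependent rounding schemes for bipartite matchings, with applications. In *SODA*, 2025.

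Qiao, M. and Valiant, G. A theory of selective prediction. In *COLT*, 2019.

Rabinovich, Y., Sinclair, A., and Wigderson, A. Quadratic dynamical systems. In *FOCS*, 1992.

Tröbst, T. and Udwani, R. Almost tight bounds for online hypergraph matching. arXiv:2402.08775, 2024.
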